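# Multiaccuracy by Tournament: The Optimal Query Complexity of Simulating Multi-Class Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many test evaluations are needed to sample an outcome that a given family of tests cannot tell from the real one. The task is called multi-class multiaccuracy in machine learning and leakage simulation in cryptography. For $K$ labels and error $\varepsilon$, the known upper bound was $O(K\log K/\varepsilon^2)$, and the known lower bound of $\Omega(K/\varepsilon^2)$ covered only simulators that evaluate tests at their own input. We show that the black-box complexity is $\Theta(K/\varepsilon^2)$, with no such restriction. More generally, if the label has marginal law $\pi$ and no label has probability close to one, the complexity is $(\sum_y\pi_y^{2/3})^3/\varepsilon^2$ up to constants, after labels of total mass $\Theta(\varepsilon)$ are discarded. We also determine the cost for every number of adaptive rounds, and apply the results to heavy-tailed vocabularies and to post-processing a generator.

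## 1 Introduction

Many guarantees in learning theory ask that outcomes drawn from a model look like real outcomes to a family of tests. Examples are multiaccuracy (Hébert-Johnson et al., 2018; Kim et al., 2019) and no-access outcome indistinguishability (Dwork et al., 2021). However complicated the real distribution is, such a model can be assembled from a bounded number of evaluations of the tests themselves. This number is the cost of one prediction, and it is the loss incurred by any reduction that uses the model. With $K$ labels and error $\varepsilon$, Chen, Chung and Liao (2018) gave a simulator with $O(K\log K/\varepsilon^2)$ evaluations. They also proved a lower bound of $\Omega(K/\varepsilon^2)$, assuming that the simulator never evaluates a test at an input other than its own. This left two questions: whether the logarithm is necessary, and whether evaluations at other inputs can help.

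In this work we answer both questions negatively, and we refine the answer from the number of labels to their distribution. Our simulator is a knockout tournament among the labels, in which each match is decided by a two-label multiaccurate predictor. Its cost is governed by the Rényi entropy of order $2/3$ of the label marginal. A matching lower bound holds for black-box simulators with advice and arbitrary adaptive queries, whenever the largest label probability is bounded away from one. For power-law marginals, the saving over earlier bounds is polynomial in $1/\varepsilon$. We also explain the logarithm in those bounds. With $r$ rounds of queries, the optimal cost is $K/\varepsilon^2$ times the $r$-fold iterated logarithm of $K$.

### 1.1 Related Work

Trevisan, Tulsiani and Vadhan (2009) proved that $O(1/\varepsilon^2)$ evaluations suffice for two labels. Jetchev and Pietrzak (2014) and Skórski (2016) gave simulators for $K$ labels with polynomial dependence on $K$. The multiplicative-weights simulators of Vadhan and Zheng (2013) and Chen et al. (2018) evaluate $O(\log K/\varepsilon^2)$ tests on all $K$ labels. The factor $\log K$ is sometimes suppressed when these bounds are quoted; Theorem 6 shows that simulators of this form cannot avoid it. Dwork et al. (2023) carried the lower bound of Chen et al. over to multiaccuracy, together with its same-input restriction. Hu and Vadhan (2025) study tests that also see the predicted probability vector, which we do not consider.

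Our upper bound combines known ingredients. Each match uses the standard audit-and-update argument (Trevisan et al., 2009; Vadhan and Zheng, 2013), written with a vector residual that is the gradient of a smooth potential, as in Zhang, Roth and Zhang (2024). Training each node of a label tree on the winners of its children is the filter tree of Beygelzimer et al. (2009). Spending more effort on later matches is a classical way to remove a logarithm in noisy selection (Feige et al., 1994; Even-Dar et al., 2006; Falahatgar et al., 2017). Those works select a good alternative for one objective. Here the winner must reproduce a joint distribution for all tests at once.

Our hard instances extend the biased-coin tests of Chen et al. (2018), which follow Lu et al. (2011), by letting the bias depend on the label. We analyze them with the change of measure used for bandits (Auer et al., 2002). Advice is handled by the multi-instance moment method (Impagliazzo and Kabanets, 2010; Chung et al., 2020); Grinberg et al. (2018) treat adaptive reductions with advice in hardness amplification. Agarwal et al. (2017) found the iterated-logarithm tradeoff for identifying the most biased coin. A truncated $2/3$-norm also appears, to a different power, in identity testing (Valiant and Valiant, 2017).

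### 1.2 Notation

Let $\mathcal X$ and $\mathcal Y$ be finite sets with $|\mathcal Y|=K\ge2$. The pair $(X,Y)$ has law $\mathcal D$, and $Y$ has marginal law $\pi$. Throughout, $0<\varepsilon\le1/2$. We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$-th unit vector, and $\mathrm{softmax}(u)_i=\exp(u_i)/\sum_j\exp(u_j)$. Let $\operatorname{Log}z=\max\{1,\ln z\}$, and let $\operatorname{Log}^{(r)}$ be its $r$-fold iterate. A node $v$ of a tree is identified with the set of leaves below it, and $d_v$ is its number of children. Sums over $v$ range over internal nodes.

## 2 Formulation and Algorithm

### 2.1 Simulators and their cost

Let $\mathcal F$ be a finite family of tests $f:\mathcal X\times\mathcal Y\to[0,1]$.

**Definition 1 (Simulator).** A simulator is a randomized algorithm $h:\mathcal X\to\mathcal Y$. Its error is
$$\mathrm{err}(h)=\max_{f\in\mathcal F}\big|\mathbb E f(X,Y)-\mathbb E f(X,h(X))\big|.$$
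A *query* is one evaluation $f(x',y')$, for any $f\in\mathcal F$, $x'\in\mathcal X$ and $y'\in\mathcal Y$. Queries are counted in the worst case over inputs and coins. The simulator uses *$r$ rounds* if its queries come in $r$ batches, each chosen before any answer in that batch is seen.

If $p(x)$ is the law of $h(x)$, then $\mathrm{err}(h)\le\varepsilon$ says that $|\mathbb E\langle f(X,\cdot),e_Y-p(X)\rangle|\le\varepsilon$ for all $f$. This is multiaccuracy of $p$. As in leakage simulation, the simulator only has to sample from $p(x)$. Our lower bounds also apply to predictors that output the vector $p(x)$.

**Definition 2 (Effective number of labels).** For $0\le\delta<1$,
$$N(\pi,\delta)=\min\Big\{\Big(\sum_{y\in S}\pi_y^{2/3}\Big)^3:\ S\subseteq\mathcal Y,\ \pi(S)\ge1-\delta\Big\}.$$

Thus $\ln N(\pi,0)$ is the Rényi entropy of order $2/3$. Hölder's inequality gives $N(\pi,\delta)\le K$. For uniform $\pi$, we have $N(\pi,\delta)\ge(1-\delta)^3K$.

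### 2.2 Algorithm and Convergence Results

The algorithm builds a simulator $h_v$ at every node of a label tree. Node $v$ is trained only on the event $Y\in v$, but it is run on every input.

> **Algorithm 1: Tournament simulator**
>
> **Input:** $\mathcal D$, $\mathcal F$, a rooted tree with leaf set $S\subseteq\mathcal Y$, and tolerances $\alpha_v>0$.
>
> **Initialization:** $h_y(x)=y$ for each leaf $y$.
>
> **For** each internal node $v$, after its children $c_1,\dots,c_d$:
>
> 1. Let $Z=(X,h_{c_1}(X),\dots,h_{c_d}(X))$. For $z=(x,y_1,\dots,y_d)$, put $g_f(z)=(f(x,y_i))_{i\in[d]}$. When $Y\in v$, let $I$ be the index with $Y\in c_I$.
> 2. Set $u\equiv0$. **While** $\pi(v)>0$ and some $f\in\mathcal F$ and $\sigma\in\{\pm1\}$ satisfy
> $$\sigma\,\mathbb E\big[\langle g_f(Z),\,e_I-\mathrm{softmax}(u(Z))\rangle\mid Y\in v\big]>\alpha_v,$$
> replace $u$ by $u+4\alpha_v\sigma g_f$.
> 3. Define $h_v(x)$ as follows. Run each child once on $x$ to obtain $z=(x,y_1,\dots,y_d)$, and return $y_i$ with probability $\mathrm{softmax}(u(z))_i$.
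>
> **Output:** the simulator at the root.

**Theorem 1.** *Algorithm 1 terminates. Its output $h$ uses at most as many rounds as the height of the tree. Its error and its number of queries $q$ satisfy*
$$\mathrm{err}(h)\le\pi(\mathcal Y\setminus S)+\sum_v\pi(v)\alpha_v,\qquad q\le\sum_v\frac{d_v\ln d_v}{2\alpha_v^2}.$$

All proofs are in the appendix. The main point is that every match must be paid for, while its error counts only when the true label lies below it. On a binary tree, the best tolerances are therefore $\alpha_v\propto\pi(v)^{-1/3}$. A Huffman tree then gives the following bound.

**Theorem 2.** *For every $\mathcal D$, $\mathcal F$ and $\varepsilon$, there is a simulator with error at most $\varepsilon$ that makes at most*
$$600\,N(\pi,\varepsilon/2)/\varepsilon^2$$
*queries, all at its own input.*

### 2.3 Lower Bound

A simulator depends on $\mathcal D$ and $\mathcal F$ through its trained parameters. We model these as an arbitrary advice string.

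**Definition 3 (Black-box construction).** Fix $\pi$, $\varepsilon$ and integers $M,m,\tau$. A black-box construction is a list of $2^\tau$ randomized oracle algorithms with the following property. For every family of $m$ Boolean tests on $[M]\times\mathcal Y$, and every $\mathcal D$ on $[M]\times\mathcal Y$ with label marginal $\pi$, some algorithm in the list has error at most $\varepsilon$. The construction makes $q$ queries in $r$ rounds if each of its algorithms stays within these limits. We call the sizes *large* if
$$M\ge C_0(\tau+1)K^2/\varepsilon^4\qquad\text{and}\qquad m\ge C_0\ln(MK)/\varepsilon^2,$$
where $C_0$ is a sufficiently large absolute constant.

The algorithms have unlimited computation and may query anywhere. Some size condition is necessary, since otherwise the advice could describe $\mathcal D$ itself. Theorem 2 gives a black-box construction with $\tau=O(K+q\log m)$, which does not depend on $M$.

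**Theorem 3.** *Let $\beta=1-\max_y\pi_y$ and $\varepsilon<\beta/24$. At large sizes, every black-box construction for $(\pi,\varepsilon)$ makes*
$$q\ \ge\ \frac{\beta^4}{192}\cdot\frac{N(\pi,24\varepsilon/\beta)}{\varepsilon^2}$$
*queries.*

Theorems 2 and 3 match whenever $\beta$ is bounded away from zero. In that case, at every query budget, the error guarantee of the tournament is within a constant factor of the best black-box guarantee for that marginal. We do not claim a matching bound as $\beta\to0$.

### 2.4 Finite-Sample Results

Algorithm 1 can be trained on data without raising its query bound.

**Theorem 4.** *Fix a tree and tolerances, and let $Q=\sum_vd_v\ln d_v/(2\alpha_v^2)$. Run Algorithm 1 on the empirical law of $n$ independent samples from $\mathcal D$. The output $h$ makes at most $Q$ queries, and its error under $\mathcal D$ satisfies*
$$\mathbb E[\mathrm{err}(h)]\le\pi(\mathcal Y\setminus S)+\sum_v\pi(v)\alpha_v+\sqrt{\frac{2(Q+1)\ln(2|\mathcal F|+1)}{n}}.$$

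The trees and tolerances behind Theorems 5 and 6 do not depend on $\pi$, so they can be used here without knowledge of the marginal.

## 3 Applications

We first settle the worst case, with and without a limit on adaptivity. We then consider two settings in which a base model makes the effective number of labels much smaller than $K$.

### 3.1 Leakage Simulation

In leakage simulation, $Y$ is an $\ell$-bit string and the tests are usually circuits.

**Theorem 5.** *Let $\mathcal Y=\{0,1\}^\ell$.*

1. *Every $\mathcal D$ and $\mathcal F$ admit a simulator with error at most $\varepsilon$ and at most $40\cdot2^\ell/\varepsilon^2$ queries.*
2. *If the tests are Boolean circuits of size $s$, then a randomized circuit of size $O\big((s+\ell+\log(1/\varepsilon))\,2^\ell/\varepsilon^2\big)$ achieves error $\varepsilon$.*
3. *For uniform $\pi$, $\varepsilon\le1/96$ and large sizes, every black-box construction makes $\Omega(2^\ell/\varepsilon^2)$ queries.*

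### 3.2 Simulation with Few Rounds

Earlier simulators issue all their queries in parallel. The next theorem gives the price of this, and of every intermediate amount of adaptivity.

**Theorem 6.** *For every $r\ge1$, every $\mathcal D$ and $\mathcal F$ admit an $r$-round simulator with error at most $\varepsilon$ and*
$$O\big(K\operatorname{Log}^{(r)}K/\varepsilon^2\big)$$
*queries. For uniform $\pi$, $\varepsilon\le1/96$ and large sizes, every $r$-round black-box construction makes $\Omega(K\operatorname{Log}^{(r)}K/\varepsilon^2)$ queries. Both implied constants are absolute.*

Hence multiplicative weights is optimal for one round, and $O(\log^*K)$ rounds suffice to reach $O(K/\varepsilon^2)$.

### 3.3 Heavy-Tailed Vocabularies

Suppose a base model ranks the labels for each input, as a language model ranks next tokens. We may rename each label by its rank at $x$. Then $\pi$ is the law of the rank of the true label.

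**Theorem 7.** *Fix $a>1$ and let $\pi_i\propto i^{-a}$ on $[K]$. Let $\varepsilon$ be small enough in terms of $a$, and let $K$ be large enough in terms of $a$ and $\varepsilon$. Up to constants depending on $a$, the bounds of Theorems 2 and 3 both equal*
$$\begin{cases}\varepsilon^{-1/(a-1)},&1<a<3/2,\\ \varepsilon^{-2}\ln^3(1/\varepsilon),&a=3/2,\\ \varepsilon^{-2},&a>3/2.\end{cases}$$

For comparison, truncating the vocabulary and applying multiplicative weights gives a bound of order $\varepsilon^{-2-1/(a-1)}\ln(1/\varepsilon)$.

### 3.4 Post-Processing a Generator

When outcomes are whole documents, the labels cannot be listed. We can instead hold the tournament among samples from a base generator $\nu(\cdot\mid x)$.

**Theorem 8.** *Suppose $\mathcal D(y\mid x)\le C\nu(y\mid x)$ for all $y$ and all $x$ of positive probability. There is a simulator with error at most $\varepsilon$ that draws $\lceil C\ln(2/\varepsilon)\rceil$ samples from $\nu(\cdot\mid x)$, makes $O(C/\varepsilon^2)$ queries, and returns one of the samples.*

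The query bound does not depend on $K$. It is optimal by Theorem 3, applied with $\nu$ uniform on $C$ labels. In particular, a distribution on $\{0,1\}^n$ with min-entropy $n-k$ can be simulated with $O(2^k/\varepsilon^2)$ queries.

## A Proofs of the Upper Bounds

### Proof of Theorem 1

*Queries.* Fix a node $v$ with $\pi(v)>0$, and write $d=d_v$ and $\alpha=\alpha_v$. Consider the potential
$$\Phi(u)=\mathbb E\Big[\ln\sum_{i=1}^d\exp(u_i(Z))-u_I(Z)\ \Big|\ Y\in v\Big].$$
It is nonnegative, and $\Phi(0)=\ln d$.

Suppose $(f,\sigma)$ triggers an update, and let $\varphi(\eta)=\Phi(u+\eta\sigma g_f)$. The loop condition says that $\varphi'(0)<-\alpha$. The second derivative is an expected variance of a $[0,1]$-valued variable, so $\varphi''\le1/4$. Therefore
$$\varphi(4\alpha)<\varphi(0)-4\alpha^2+\tfrac18(4\alpha)^2=\varphi(0)-2\alpha^2.$$
So there are at most $\ln d/(2\alpha^2)$ updates. Each update adds $d$ queries to the evaluation of $u$, and each node is run once. This gives the query bound. All nodes of the same height can issue their queries together, which gives the bound on rounds.

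*Error.* Fix $f$. For every node $v$, put
$$E_v=\mathbb E\big[\mathbf 1\{Y\in v\}\big(f(X,h_v(X))-f(X,Y)\big)\big].$$
This vanishes at leaves and at nodes of mass zero. At any other node, the events $\{Y\in c_i\}$ partition $\{Y\in v\}$. Hence
$$E_v-\sum_iE_{c_i}=\pi(v)\,\mathbb E\big[\langle g_f(Z),\mathrm{softmax}(u(Z))-e_I\rangle\mid Y\in v\big],$$
where $u$ is the final function at $v$. By the stopping rule, the right side is at most $\pi(v)\alpha_v$ in absolute value. Summing over the tree gives $|E_{\rm root}|\le\sum_v\pi(v)\alpha_v$. The event $Y\notin S$ contributes at most $\pi(\mathcal Y\setminus S)$. ∎

### Proof of Theorem 2

**Lemma 1.** *Let $A=\sum_{y\in S}\pi_y^{2/3}$. The Huffman tree on $S$ satisfies $\sum_v\pi(v)^{2/3}\le6A$.*

*Proof.* At step $j$, Huffman's procedure merges the two smallest current weights $a_j\le b_j$. By concavity, $b^{2/3}-(a+b)^{2/3}$ is nondecreasing in $b$. So step $j$ lowers the sum of the $2/3$-powers of the current weights by
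$$a_j^{2/3}+b_j^{2/3}-(a_j+b_j)^{2/3}\ge(2-2^{2/3})a_j^{2/3}\ge\tfrac25a_j^{2/3}.$$
This sum starts at $A$, so $\sum_ja_j^{2/3}\le\frac52A$.

After step $j$, every weight is at least $b_j$. Hence $b_j\le a_{j+1}$ for all steps but the last. At the last step, $b_j^{2/3}\le\pi(S)^{2/3}\le A$. It follows that
$$\sum_j(a_j+b_j)^{2/3}\le\sum_ja_j^{2/3}+\sum_jb_j^{2/3}\le2\cdot\tfrac52A+A.\qquad∎$$

Now take $S$ attaining $N(\pi,\varepsilon/2)$, with no label of mass zero. If $|S|=1$, output that label. Otherwise, use the Huffman tree and set
$$W=\sum_v\pi(v)^{2/3},\qquad\alpha_v=\frac{\varepsilon}{2W}\,\pi(v)^{-1/3}.$$
By Theorem 1, the error is at most $\varepsilon/2+\varepsilon/2$. The number of queries is at most
$$\sum_v\frac{\ln2}{\alpha_v^2}=\frac{4W^3\ln2}{\varepsilon^2}\le\frac{864A^3\ln2}{\varepsilon^2}\le\frac{600\,N(\pi,\varepsilon/2)}{\varepsilon^2}.\qquad∎$$

### Proof of Theorem 4

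The output is specified by a list of at most $\lfloor\ln d_v/(2\alpha_v^2)\rfloor$ signed tests at each node. It therefore lies in a fixed set of at most $(2|\mathcal F|+1)^Q$ simulators.

For each such $h$ and each $f$, the function $f(x,y)-\mathbb E f(x,h(x))$ takes values in $[-1,1]$. Together with their negatives, there are at most $(2|\mathcal F|+1)^{Q+1}$ of these functions. By Hoeffding's lemma and the maximal inequality, the expected largest gap between their true and empirical means is at most the square-root term in the theorem.

Finally, apply Theorem 1 to the empirical law. Its error bound is linear in the empirical label marginal, whose expectation is $\pi$. ∎

## B Proof of the Lower Bound

### B.1 Removing advice and queries at other inputs

Fix biases $\Delta_y\in[0,1/4]$, and let $G=\sum_y\pi_y\Delta_y$. The *coin game* is played as follows. A hidden label $y^*$ is drawn from $\pi$. Given $y^*$, independent bits $b(i,y)$ are drawn for $i\in[m]$ and $y\in\mathcal Y$, with means $\frac12+\Delta_y\mathbf 1\{y=y^*\}$. A player reads some of the bits and guesses a label. The payoff is $\Delta_{y^*}$ if the guess is $y^*$, and zero otherwise.

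Let $V$ be the best expected payoff with $q$ reads in $r$ rounds. Taking $r=q$ places no limit on adaptivity.

**Lemma 2.** *Suppose that, at large sizes, a black-box construction for $(\pi,\varepsilon)$ makes $q\le K^2/\varepsilon^2$ queries in $r$ rounds. Then $V\ge G-3\varepsilon$.*

*Proof.* For each $x\in[M]$, draw an independent copy $(y^*(x),b_x)$ of the game, called *row $x$*. Define tests $f_i(x,y)=b_x(i,y)$, and let $\bar f=\frac1m\sum_if_i$. For an algorithm $h$ in the construction, define its score
$$Z_h=\frac1M\sum_x\Delta_{y^*(x)}\Pr[h(x)=y^*(x)],$$
where the probability is over the coins of $h$. We claim that each of the following events fails with probability at most $1/4$.

- **(a)** For all $x$ and $y$, $\big|\bar f(x,y)-\frac12-\Delta_y\mathbf 1\{y=y^*(x)\}\big|\le\varepsilon/4$.
- **(b)** The empirical law of the labels $y^*(x)$ is within total variation distance $\varepsilon$ of $\pi$.
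- **(c)** For all $2^\tau$ algorithms $h$, $Z_h\le V+\varepsilon$.

For (a), Hoeffding's inequality bounds the failure probability by $2MK\exp(-m\varepsilon^2/8)$. For (b), the expected distance is at most $\frac12\sqrt{K/M}$, and Markov's inequality applies.

For (c), fix $h$ and let $t=\lceil2(\tau+2)/\varepsilon\rceil$. Run $h$ on independent uniform inputs $X_1,\dots,X_t$, with fresh coins and the same rows. Let $W_j=\Delta_{y^*(X_j)}\mathbf 1\{h(X_j)=y^*(X_j)\}$ be the payoff of run $j$. Given the rows, the $W_j$ are independent with mean $Z_h$. So $\mathbb EZ_h^t=\mathbb E\prod_jW_j$.

Reveal a row in full, including its hidden label, whenever it is used as an input or is queried. Condition on the inputs, coins and revealed rows of the first $j-1$ runs. This determines $W_1,\dots,W_{j-1}$. At most $t(q+1)$ rows have been revealed, and the others are still independent copies of the game.

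If row $X_j$ has not been revealed, run $j$ is a legal player for that row. Such a player stores the revealed rows, samples all remaining rows other than $X_j$ privately, and reads at most $q$ bits of row $X_j$ in $r$ rounds. The conditional mean of $W_j$ is therefore at most
$$V+t(q+1)/M\le V+\varepsilon/2,$$
where the inequality uses that $M$ is large. Hence $\mathbb EZ_h^t\le(V+\varepsilon/2)^t$. Since $V+\varepsilon\le1$, Markov's inequality gives
$$\Pr[Z_h>V+\varepsilon]\le\Big(\frac{V+\varepsilon/2}{V+\varepsilon}\Big)^t\le(1-\varepsilon/2)^t\le2^{-\tau-2}.$$
A union bound proves the claim for (c).

Fix rows for which (a), (b) and (c) hold, and let $X$ be uniform on $[M]$. By (b), we can couple a label $Y\sim\pi$ with $X$ so that $\Pr[Y\ne y^*(X)]\le\varepsilon$. Let $\mathcal D$ be the law of $(X,Y)$. By (a) and $\Delta_y\le1/4$,
$$\mathbb E\bar f(X,Y)\ge\tfrac12+G-\tfrac\varepsilon4-\tfrac\varepsilon4.$$
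By (a) and (c), every algorithm $h$ in the construction satisfies
$$\mathbb E\bar f(X,h(X))\le\tfrac12+V+\varepsilon+\tfrac\varepsilon4.$$
Some $h$ has error at most $\varepsilon$ on every $f_i$, and hence on $\bar f$. So $G-V\le11\varepsilon/4$. ∎

Every lower bound we claim is at most $K^2/\varepsilon^2$. We may therefore assume $q\le K^2/\varepsilon^2$ whenever we use Lemma 2.

### B.2 Proof of Theorem 3

Set $\Delta_y=\min\{1/4,\lambda\pi_y^{-1/3}\}$, with $\Delta_y=1/4$ if $\pi_y=0$. As $\lambda$ grows, $G$ increases continuously from $0$ to $1/4$. Choose $\lambda>0$ so that $G=6\varepsilon/\beta$.

Fix a player. Let $P_y$ be the law of its transcript when $y^*=y$, and let $P_0$ be the law when all bits are fair. Under $P_0$, let $p_y$ be the probability of guessing $y$, and let $n_y$ be the expected number of distinct bits $b(\cdot,y)$ that are read. Then $\sum_yp_y=1$ and $\sum_yn_y\le q$. The chain rule gives
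$$\mathrm{KL}(P_0\,\|\,P_y)=-\tfrac12n_y\ln(1-4\Delta_y^2)\le\tfrac83n_y\Delta_y^2.$$
By Pinsker's inequality, the guess is correct under $P_y$ with probability at most $p_y+\Delta_y\sqrt{4n_y/3}$. Multiply by $\pi_y\Delta_y$, sum over $y$, and apply Cauchy–Schwarz:
$$V\le\max_y\pi_y\Delta_y+\Big(\frac{4q}3\sum_y\pi_y^2\Delta_y^4\Big)^{1/2}.$$

The product $\pi_y\Delta_y$ is nondecreasing in $\pi_y$, so it is largest at a most likely label. That label has the smallest bias, which is at most the mean bias $G$. Thus the first term is at most $(1-\beta)G$. Also $\pi_y\Delta_y^3\le\lambda^3$, so $\sum_y\pi_y^2\Delta_y^4\le\lambda^3G$.

Lemma 2 gives $V\ge G-3\varepsilon=(1-\beta/2)G$. Combining the two bounds on $V$,
$$\frac{\beta G}2\le\Big(\frac{4q\lambda^3G}3\Big)^{1/2},\qquad\text{that is,}\qquad q\ge\frac{3\beta^2G}{16\lambda^3}.$$

It remains to bound $\lambda$. Let $S=\{y:\Delta_y<1/4\}$. Then
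$$G=\tfrac14\pi(\mathcal Y\setminus S)+\lambda\sum_{y\in S}\pi_y^{2/3}.$$
So $\pi(S)\ge1-4G$, and consequently $\lambda^3N(\pi,4G)\le G^3$. Therefore
$$q\ge\frac{3\beta^2N(\pi,4G)}{16G^2}=\frac{\beta^4N(\pi,24\varepsilon/\beta)}{192\,\varepsilon^2}.\qquad∎$$

For uniform $\pi$ and $\varepsilon\le1/96$, we have $\beta\ge1/2$ and $N(\pi,24\varepsilon/\beta)\ge K/8$. Theorem 3 then gives
$$q=\Omega(K/\varepsilon^2).\tag{1}$$

## C Proofs for the Applications

### Proof of Theorem 5

*Part 1.* Use the complete binary tree. Let $\kappa=\sum_{i\ge1}2^{-i/3}<3.85$, and give the $K2^{-i}$ nodes of height $i$ the tolerance $\alpha_i=\varepsilon2^{-i/3}/\kappa$. The nodes of each height have total mass one, so the error is at most $\sum_i\alpha_i\le\varepsilon$. The number of queries is at most
$$\sum_iK2^{-i}\,\frac{\ln2}{\alpha_i^2}\le\frac{\kappa^3K\ln2}{\varepsilon^2}<\frac{40K}{\varepsilon^2}.$$

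*Part 2.* Use the same tree with $\varepsilon/2$ in place of $\varepsilon$. Consider a node with $t\le\alpha_i^{-2}$ updates $(f_j,\sigma_j)$. Its selection probability depends only on the integer
$$\sum_{j\le t}\sigma_j\big(f_j(x,y_1)-f_j(x,y_2)\big)\in[-t,t].$$
Store the $2t+1$ possible probabilities in a table, each rounded to within $\alpha_i$ using $O(\log(1/\alpha_i))$ bits. Train each parent after its children have been rounded. The error argument of Theorem 1 then holds with $2\alpha_i$ in place of $\alpha_i$, so the total error is at most $\varepsilon$.

At this node, the tests, the sum, the table lookup, the coin and the selection take $O((s+\ell+\log(1/\alpha_i))/\alpha_i^2)$ gates. The total size is
$$O\Big(\frac K{\varepsilon^2}\sum_i2^{-i/3}\big(s+\ell+i+\log(1/\varepsilon)\big)\Big),$$
which is the stated bound.

*Part 3* is (1). ∎

### Proof of Theorem 6

*Upper bound.* Let $L_1=\operatorname{Log}^{(r)}K\ge1$ and $L_{i+1}=\exp(L_i)$, so that $L_{r+1}\ge K$. Put $d_i=\lceil L_{i+1}^2\rceil$, and note that $\ln d_i\le3L_i$.

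Start with $K_1=K$ candidates. At level $i$, split the $K_i$ candidates into $K_{i+1}=\lceil K_i/d_i\rceil$ groups of size at most $d_i$, and use tolerance $\varepsilon2^{-i}$. Stop when one candidate remains. Since $d_r\ge K$, there are at most $r$ levels. By Theorem 1, the error is at most $\varepsilon$.

Level $i$ makes at most $\frac32\,4^iK_iL_i/\varepsilon^2$ queries. If $i\ge2$ and $K_i\ge2$, then $K_i\le2K_{i-1}/d_{i-1}\le2K/L_i^2$. The total is therefore at most
$$\frac K{\varepsilon^2}\Big(6L_1+3\sum_{i\ge2}\frac{4^i}{L_i}\Big).$$
The series is bounded by an absolute constant, because $L_i$ grows as a tower.

*Lower bound.* Take $\Delta_y=\Delta=8\varepsilon$ for all $y$. By Lemma 2, $V\ge5\varepsilon$. So some $r$-round player guesses $y^*$ with probability greater than $1/2$. Fixing its coins, we may take it to be deterministic.

Let $H_i$ be its transcript after $i$ rounds. With $P_y$ and $P_0$ as in Section B.2, put $\Lambda_i=P_{y^*}(H_i)/P_0(H_i)$. Since $y^*$ is uniform, every function $\phi\ge0$ and every $R>0$ satisfy
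$$\mathbb E\big[\phi(y^*,H_i)\mathbf 1\{\Lambda_i\le R\}\big]\le\frac RK\sum_y\mathbb E_{P_0}\phi(y,H_i).\tag{2}$$

Define
$$B=4\Delta^2q/K,\qquad c=8(B+2),\qquad R_0=1,\qquad R_{i+1}=\exp(2^icR_i).$$
We show that $\Lambda_i$ is unlikely to exceed $R_i$.

Let $\phi(y,H_i)$ be the number of new bits $b(\cdot,y)$ requested in round $i+1$, and let $\xi=\ln(\Lambda_{i+1}/\Lambda_i)$. A coin of mean $\frac12+\Delta$ has KL divergence at most $4\Delta^2$ from a fair coin. So, given $(y^*,H_i)$, the mean of $\xi$ is at most $4\Delta^2\phi(y^*,H_i)$. The negative part of $\xi$ is at most $\exp(-\xi)$, which has conditional mean one. Since $\sum_y\phi(y,H_i)\le q$, inequality (2) gives
$$\mathbb E\big[\max\{\xi,0\}\,\mathbf 1\{\Lambda_i\le R_i\}\big]\le BR_i+1.$$
If $\Lambda_i\le R_i$ and $\Lambda_{i+1}>R_{i+1}$, then
$$\xi>2^icR_i-\ln R_i\ge2^{i+3}(BR_i+1).$$
By Markov's inequality, this happens with probability at most $2^{-i-3}$. As $\Lambda_0=1$, we conclude that $\Pr[\Lambda_r>R_r]\le1/4$.

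Apply (2) once more, with $\phi(y,H_r)$ the indicator that the guess is $y$. The success probability is at most $1/4+R_r/K$, so $K<4R_r$.

Put $U_i=2^{i+1}cR_i\ge32$. Then $U_{i+1}\le2U_i\exp(U_i/2)\le\exp(U_i)$ and $K\le U_r$. Hence
$$\operatorname{Log}^{(r)}K\le U_0=16(B+2).$$
If $\operatorname{Log}^{(r)}K\ge64$, this gives $B\ge\frac1{32}\operatorname{Log}^{(r)}K$, and the claim follows from $q=BK/(256\varepsilon^2)$. Otherwise the claim follows from (1). ∎

### Proof of Theorem 7

All constants in this proof may depend on $a$. We have $\beta\asymp1$ and $\pi_i\asymp i^{-a}$. For $k\le K/2$, we also have $\sum_{i>k}\pi_i\asymp k^{1-a}$. It suffices to estimate $N(\pi,\delta)$ for $\delta\asymp\varepsilon$.

Taking $S=[k]$ for a suitable $k\asymp\delta^{-1/(a-1)}$ gives
$$N(\pi,\delta)^{1/3}\lesssim\sum_{i\le k}i^{-2a/3}.$$
In the three cases, this sum has order $k^{1-2a/3}$, $\ln(1/\delta)$ and $1$.

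For the converse, let $S$ be any set with $\pi(S)\ge1-\delta$.

- If $a\ge3/2$, use that $S$ contains every $i$ with $\pi_i>\delta$. This gives the matching orders $\ln(1/\delta)$ and $1$.
- If $a<3/2$, choose $k'\asymp k$ with $\sum_{i>k'}\pi_i\ge2\delta$. Then $S$ has mass at least $\delta$ beyond $k'$, so $\sum_{i\in S}\pi_i^{2/3}\ge\delta\pi_{k'}^{-1/3}\asymp k^{1-2a/3}$.

Now cube and divide by $\varepsilon^2$. For $a<3/2$, the exponent of $1/\varepsilon$ is $2+\frac{3-2a}{a-1}=\frac1{a-1}$. ∎

### Proof of Theorem 8

Let $n=\lceil C\ln(2/\varepsilon)\rceil$. Given $X$, draw $Y_1,\dots,Y_n$ independently from $\nu(\cdot\mid X)$. For the analysis, accept each $Y_i$ independently with probability $\mathcal D(Y_i\mid X)/(C\nu(Y_i\mid X))$. Let $I$ be the first accepted index, or $n$ if there is none.

Given $X$, each sample is accepted with probability $1/C$, and an accepted sample has law $\mathcal D(\cdot\mid X)$. So the law of $(X,Y_I)$ is within total variation distance $(1-1/C)^n\le\varepsilon/2$ of $\mathcal D$.

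Apply Theorem 2, with error $\varepsilon/2$, to the input $(X,Y_1,\dots,Y_n)$, the label $I$, and the tests $f(X,Y_i)$. The marginal $\pi'$ of $I$ has $\pi'_i=C^{-1}(1-1/C)^{i-1}$ for $i<n$. Since $(1-1/C)^{2/3}\le1-\frac2{3C}$,
$$\sum_i(\pi'_i)^{2/3}\le1+\tfrac32C^{1/3}.$$
As $C\ge1$, this gives $N(\pi',0)\le16C$. The resulting simulator selects an index with $O(C/\varepsilon^2)$ queries. Returning the sample at that index gives total error at most $\varepsilon$. ∎
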